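# The Price of Ignoring the Labels in DPP-Nyström Approximation of Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a determinantal point process (DPP) loses by choosing inducing points without looking at the labels. For every kernel matrix and noise level, we prove that a DPP with $\mathcal O(k\log(en/k)/\varepsilon)$ points is within a factor $1+\varepsilon$, in expected KL-divergence from the full posterior, of the best $k$ points chosen after seeing the labels. We determine the exact worst-case ratio as $n/k\to\infty$, and show that no label-blind method does substantially better against competitors of bounded information. To come within $1+\varepsilon$ of every rule that uses $L$ nats of label information and $o(L)$ points, $(\kappa/\varepsilon+\mathcal O(1))L$ label-blind points are asymptotically necessary and sufficient, where $\kappa=\max_{v>0}(1-e^{-v})^2/v=0.407\ldots$

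**Keywords:** determinantal point process, Nyström approximation, Gaussian process regression, rate-distortion theory

## 1. Introduction

Sparse Gaussian process regression summarizes $n$ observations by a few inducing points. On discrete domains these points cannot be moved by gradient descent, so they must be selected.

Selection methods are of two kinds. *Label-aware* methods optimize a criterion involving the observations $y$ (Seeger et al. (2003); Bach and Jordan (2005); Titsias (2009); Fortuin et al. (2018)). *Label-blind* methods use only the kernel matrix, and the DPP is a leading example (Belabbas and Wolfe (2009); Burt et al. (2019)). Ishikawa (2019) compared the two kinds by their KL-divergence from the full posterior. In that experiment, a label-aware greedy method was best up to about 150 inducing points, and the DPP was best for large sets. This raises a question: how many inducing points are the labels worth?

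Existing theory does not answer it. Guarantees for the DPP compare it with the best fixed low-rank approximation (Guruswami and Sinop (2012); Dereziński et al. (2020)), and a label-aware choice can beat every fixed subspace of the same dimension. Burt et al. (2020) give a lower bound that covers label-aware choices. However, it is quadratic in the small eigenvalues, while their upper bounds are linear, so it yields no bounded ratio. Rate-distortion bounds for sparse approximation (Fletcher et al. (2006); Jeong and Kim (2009)) are closer in spirit. They concern isotropic signals and make no comparison with a blind selection method.

We prove what is, to our knowledge, the first kernel-independent guarantee for a label-blind method against the best label-aware selection, and we find its exact asymptotic constant. Section 2 gives background and section 3 defines the comparison. Section 4 states the results and section 5 gives examples. Proofs are in the appendix.

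## 2. Background and Notation

Let $K\in\mathbb R^{n\times n}$ be positive semidefinite of rank $r$, with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Write $K=B^TB$, where $B\in\mathbb R^{r\times n}$ has columns $b_1,\dots,b_n$, and put $C=BB^T$. The identity matrix is $\mathrm{Id}$ and logarithms are natural. We use

$$\phi(x)=x-\log(1+x),\qquad h_\gamma(x)=\frac{\gamma x}{\gamma+x}.$$

### 2.1 Nyström approximation

For $I\subseteq[n]$, let $P_I$ be the orthogonal projector onto $V_I=\mathrm{span}\{b_i:i\in I\}$. The Nyström approximation is $\tilde K=K_{\cdot,I}K_I^{+}K_{I,\cdot}=B^TP_IB$.

### 2.2 Determinantal Point Process

The $m$-DPP draws a set $J$ of size $m$ with probability proportional to $\det K_J$. If $m\ge r$, we use the $r$-DPP, which gives $\tilde K=K$. Let $e_m$ be the $m$-th elementary symmetric polynomial of the eigenvalues.

The following facts are known (see Darroch (1964); Guruswami and Sinop (2012); Dereziński et al. (2020)). We include a proof for completeness.

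**Lemma 1.** Let $1\le m<r$ and $\gamma=e_{m+1}/e_m$. Let $\pi_j$ be the $j$-th diagonal entry of $\mathbb E(\mathrm{Id}-P_J)$ in an eigenbasis of $C$. Then

$$\lambda_j\pi_j\le\gamma,\qquad \mathbb E\,\mathrm{tr}(K-\tilde K)=\sum_j\lambda_j\pi_j=(m+1)\gamma,\qquad m\le\sum_j\frac{\lambda_j}{\lambda_j+\gamma}\le m+1 .$$

### 2.3 Gaussian Process Regression

Unless stated otherwise, the labels follow the model: $f\sim N(0,K)$ and $y\mid f\sim N(f,\tau^2\mathrm{Id})$. The kernel and $\tau$ are fixed. The approximate posterior of Ishikawa (2019) is

$$q_I=N\Big(\tilde K(\tilde K+\tau^2\mathrm{Id})^{-1}y,\;K-\tilde K(\tilde K+\tau^2\mathrm{Id})^{-1}\tilde K\Big).$$

It coincides with the optimal variational posterior of Titsias (2009). We write $\mathrm{KL}(I,y)$ for the in-sample divergence $KL[q_I\,\|\,p(f|y)]$.

## 3. Proposed Comparison

The error of DPP-Nyström is

$$\mathrm{KL}_{\rm DPP}(m)=\mathbb E\,\mathrm{KL}(J,y),$$

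where $J$ is an $m$-DPP sample independent of $y$.

A **$(k,L)$-rule** is a random set $\hat I\subseteq[n]$ with $|\hat I|\le k$ whose mutual information with $y$ is at most $L$. It may depend on $K$ and $\tau$ and use unlimited computation. Measuring adaptivity in this way follows Russo and Zou (2016).

A rule with $N$ possible outputs has mutual information at most $\log N$. Thus every method that selects $k$ data points is a $(k,L)$-rule with $L=\log\binom nk\le k\log(en/k)$. This includes greedy selection and exhaustive minimization of $\mathrm{KL}(I,y)$.

## 4. Theoretical Analysis

We begin with the closest earlier bounds.

**Theorem 1.** (Burt et al. (2019, 2020)) For fixed $I$, the mean $\mathbb E_y\mathrm{KL}(I,y)$ lies between $\mathrm{tr}(K-\tilde K)/(2\tau^2)$ and $\mathrm{tr}(K-\tilde K)/\tau^2$. For all $y$ and all $|I|\le k$,

$$\mathrm{KL}(I,y)\ge\frac12\sum_{j>k}\phi(\lambda_j/\tau^2).$$

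Only the second statement applies when $I$ depends on $y$. Since $\phi(x)\approx x^2/2$ near zero, it leaves open that the labels could square a small error. Our first result shows that modest oversampling always compensates for them.

**Theorem 2.** Let $K$ and $\tau$ be arbitrary and let $m>k+L$.

(i) Every $(k,L)$-rule satisfies

$$\mathrm{KL}_{\rm DPP}(m)\le\frac{m+k+1}{m-k-L}\;\mathbb E\,\mathrm{KL}(\hat I,y). \tag{1}$$

(ii) Let $L=\log\binom nk$ and $0<t<m-k-L$. With probability at least $1-e^{-t}$ over $y$,

$$\mathrm{KL}_{\rm DPP}(m)\le\frac{m+k+1}{m-k-L-t}\;\min_{|I|=k}\mathrm{KL}(I,y).$$

(iii) Suppose instead that $y\sim N(f^*,\tau^2\mathrm{Id})$ for a fixed $f^*$ in the range of $K$, and take expectations and mutual information under this law. Then (1) holds with an extra factor $4\max\{1,f^{*T}K^+f^*\}$ on the right.

The factor in (1) is at most $1+\varepsilon$ once $m\ge k+L+(2k+L+1)/\varepsilon$.

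We next find the exact ratio, including the range $m<L$ where (1) says nothing. Let $v_0=1.256\ldots$ be the positive root of $e^v=1+2v$. It maximizes $(1-e^{-v})^2/v$. Put

$$\kappa=\frac{(1-e^{-v_0})^2}{v_0}=4v_0e^{-2v_0}=0.407\ldots,\qquad a_0=2e^{-v_0}=0.569\ldots,$$

$$\rho(a)=\begin{cases}\dfrac a2\,e^{2/a-1},&0<a\le a_0,\\[2mm]\dfrac a{a-\kappa},&a\ge a_0.\end{cases}$$

In the next two theorems, limits are along any sequence with $k\ge1$, $k/L\to0$ and $m/L\to a\in(0,\infty)$.

**Theorem 3.**

(i) Uniformly over $n$, $K$, $\tau$ and $(k,L)$-rules,

$$\mathrm{KL}_{\rm DPP}(m)\le(\rho(a)+o(1))\,\mathbb E\,\mathrm{KL}(\hat I,y).$$

(ii) If $n/k\to\infty$ and $L=\log\binom nk$, then

$$\sup_{K,\tau}\ \frac{\mathrm{KL}_{\rm DPP}(m)}{\mathbb E\min_{|I|=k}\mathrm{KL}(I,y)}\longrightarrow\rho(a), \tag{2}$$

where $K$ ranges over $n\times n$ kernel matrices of rank greater than $m$.

One might hope that another label-blind method does much better. No such method has expected error below $\mathrm{KL}_{\rm blind}(m)=\min_{|J|\le m}\mathbb E_y\mathrm{KL}(J,y)$, so the next theorem limits all of them.

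**Theorem 4.**

(i) For $a\le a_0$, the limit (2) is unchanged when $\mathrm{KL}_{\rm DPP}$ is replaced by $\mathrm{KL}_{\rm blind}$.

(ii) For every $a>0$, if $k\to\infty$, there are $n$, $K$, $\tau$ and $(k,L)$-rules such that

$$\mathrm{KL}_{\rm blind}(m)\ge(\rho(a+a_0)-o(1))\,\mathbb E\,\mathrm{KL}(\hat I,y)>0.$$

So the DPP is asymptotically minimax optimal for $a\le a_0$. In general, no blind method saves more than $(a_0+o(1))L$ points over it in the worst case. For $\varepsilon\le1$, the smallest $a$ that guarantees ratio $1+\varepsilon$ against all $(k,L)$-rules lies between

$$\kappa/\varepsilon-0.163\qquad\text{and}\qquad\kappa/\varepsilon+0.408 .$$

The upper bounds rest on three lemmas. Replacing $(K,y)$ by $(K/\tau^2,y/\tau)$ changes neither the DPP nor the divergence, so from now on $\tau=1$. Put $\Phi=\sum_{j>k}\phi(\lambda_j)$.

The first lemma turns label-aware selection into sparse approximation of a Gaussian vector. It is a geometric form of the standard variational gap (Titsias (2009); Wild et al. (2021)).

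**Lemma 2.** Let $\xi=(\mathrm{Id}+C)^{-1/2}By$ and $W_I=(\mathrm{Id}+C)^{1/2}V_I$. For every $y$,

$$2\,\mathrm{KL}(I,y)=\big[\mathrm{tr}\,\phi(C)-\mathrm{tr}\,\phi(P_ICP_I)\big]+\mathrm{dist}^2(\xi,W_I). \tag{3}$$

The bracket is at least $\Phi$ when $|I|\le k$. Under the model, $\xi\sim N(0,C)$.

The second bounds the DPP by an expression containing the same $\Phi$. This avoids the factor two in Theorem 1.

**Lemma 3.** For $k\le m<r$, we have $2\,\mathrm{KL}_{\rm DPP}(m)\le\Phi+(m+k+1)\gamma$.

The third is a version of the Gaussian reverse water-filling bound (Cover and Thomas (2006)) in which the codewords are subspaces.

**Lemma 4.** Let $\xi\sim N(0,C)$, $k\le r$ and $\theta>0$. Every fixed subspace $W$ of dimension at most $k$ satisfies

$$\mathbb E\,e^{-\mathrm{dist}^2(\xi,W)/2\theta}\le\exp\Big(-\frac1{2\theta}\sum_{j>k}h_{2\theta}(\lambda_j)\Big). \tag{4}$$

Let $\hat W$ be a random such subspace, with finitely many values and mutual information at most $L$ with $\xi$. Put $w_\theta(x)=\min_{v\ge0}(xe^{-2v}+2\theta v)$. Then, for $0<\delta<1$,

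$$\mathbb E\,\mathrm{dist}^2(\xi,\hat W)\ge\sum_{j>k}h_{2\theta}(\lambda_j)-2\theta L, \tag{5}$$

$$\mathbb E\,\mathrm{dist}^2(\xi,\hat W)\ge(1-\delta)\sum_{j>k}w_\theta(\lambda_j)-2\theta L-\theta k\log(1/\delta). \tag{6}$$

Bounds (4) and (5) also hold when $\xi$ has nonzero mean.

Neither Lemma 2 nor Lemma 4 needs $C$ to be invertible, so the feature space may be enlarged to include points outside the data. Theorems 2(i) and 3(i) therefore also hold against rules that choose from any finite candidate set, with the divergence taken between the joint posteriors on data and candidates. For all strings of length $s$ over an alphabet $\mathcal A$, one may take $L=ks\log|\mathcal A|$.

## 5. Examples

The logarithmic factor already appears for a simple discrete kernel, at every noise level. Take all $n=2^D$ strings in $\{\pm1\}^D$ with a multiple of the linear kernel, so that $C=\lambda\,\mathrm{Id}$. With $g=\xi/\sqrt\lambda$, equation (3) reads

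$$2\,\mathrm{KL}(I,y)=(D-\dim V_I)\,\phi(\lambda)+\lambda\,\mathrm{dist}^2(g,V_I).$$

For any $m$ blind points, the mean is at least $(D-m)(\phi(\lambda)+\lambda)$. For the single label-aware point $\mathrm{sign}(g)$, it is $(D-1)\big(\phi(\lambda)+(1-2/\pi)\lambda\big)$, because $\mathbb E\|g\|_1^2/D=1+2(D-1)/\pi$. Since $\phi(\lambda)\le\lambda$, matching this one point takes at least $(\log_2n)/\pi$ blind points.

The table evaluates the asymptotic worst-case ratios of Theorems 3 and 4.

| $a=m/L$ | 0.25 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| DPP, exact | 137 | 5.02 | 1.687 | 1.256 | 1.089 | 1.042 |
| Any blind method, lower bound | 137 | 5.02 | 1.350 | 1.188 | 1.079 | 1.040 |

## 6. Conclusion

The labels are worth a factor of order $\log(n/k)$ in the number of inducing points, in the worst case and up to a constant factor in KL-divergence. We found the exact asymptotic price that DPP-Nyström pays for ignoring them.

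For $a>a_0$, the best ratio among all blind methods is determined only up to the shift in Theorem 4(ii). That construction has $L$ much smaller than $\log\binom nk$. It remains open whether some blind set of $\mathcal O(k\log(en/k))$ points always attains ratio one.

## Appendix A.

**Proof of Lemma 1.** Let $e_m^{(j)}$ denote $e_m$ with $\lambda_j$ removed, and let $z$ be the $j$-th eigenvector of $C$. Summing the identity

$$\det\big(B_{\cdot,J}^T(\mathrm{Id}-zz^T)B_{\cdot,J}\big)=\det(K_J)\,(1-z^TP_Jz)$$

over $|J|=m$ gives $\pi_j=e_m^{(j)}/e_m$. The first two claims follow from $\lambda_je_m^{(j)}\le e_{m+1}$ and $\sum_j\lambda_je_m^{(j)}=(m+1)e_{m+1}$.

Next, $\gamma=(e_{m+1}^{(j)}+\lambda_je_m^{(j)})/(e_m^{(j)}+\lambda_je_{m-1}^{(j)})$. Newton's inequalities therefore give $e_{m+1}^{(j)}/e_m^{(j)}\le\gamma\le e_m^{(j)}/e_{m-1}^{(j)}$. Hence

$$\frac{\lambda_je_{m-1}^{(j)}}{e_m}\le\frac{\lambda_j}{\lambda_j+\gamma}\le\frac{\lambda_je_m^{(j)}}{e_{m+1}}.$$

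The outer terms sum to $m$ and $m+1$. ∎

As $h_\gamma\le\gamma$, Lemma 1 implies

$$\sum_{j>k}h_\gamma(\lambda_j)\ge(m-k)\gamma. \tag{7}$$

**Proof of Lemma 2.** Write $P=P_I$, $A=\mathrm{Id}+C$ and $\tilde A=\mathrm{Id}+PCP$. By the Woodbury identity, the exact and approximate posteriors are the images, under the injective map $B^T$, of $N(\mu,A^{-1})$ and $N(\tilde\mu,\tilde A^{-1})$. Here $\mu=A^{-1}By$ and $\tilde\mu=\tilde A^{-1}PBy$. Thus

$$2\,\mathrm{KL}=\mathrm{tr}(A\tilde A^{-1})-r-\log\frac{\det A}{\det\tilde A}+(\mu-\tilde\mu)^TA(\mu-\tilde\mu).$$

The matrix $\tilde A$ is block diagonal on $V_I\oplus V_I^\perp$, so $\mathrm{tr}(A\tilde A^{-1})-r=\mathrm{tr}\,C-\mathrm{tr}\,PCP$. This gives the bracket in (3).

Also $\tilde\mu\in V_I$ and $PA\tilde\mu=PA\mu$. So $\tilde\mu$ is the $A$-orthogonal projection of $\mu$ onto $V_I$, and the last term equals $\mathrm{dist}^2(\xi,W_I)$.

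The matrix $PCP$ has rank at most $k$ and its $j$-th eigenvalue is at most $\lambda_j$, so the bracket is at least $\Phi$. Finally, $\mathrm{Cov}(By)=C^2+C$, so $\mathrm{Cov}(\xi)=C$. ∎

**Proof of Lemma 3.** Fix $J$, and let the columns of $U$ be an orthonormal basis of $V_J^\perp$. The Schur complement $S=(U^TA^{-1}U)^{-1}$ satisfies

$$\det S=\det A/\det\tilde A,\qquad 0\preceq S-\mathrm{Id}\preceq U^TCU.$$

The projector onto $W_J^\perp$ is $A^{-1/2}USU^TA^{-1/2}$. Therefore

$$\mathbb E_y\,\mathrm{dist}^2(\xi,W_J)=\mathrm{tr}\big(SU^T(\mathrm{Id}-A^{-1})U\big)=\mathrm{tr}(S-\mathrm{Id}).$$

Put $\psi(x)=x+\phi(x)$. By (3),

$$2\,\mathbb E_y\mathrm{KL}(J,y)=\mathrm{tr}(U^TCU)+\mathrm{tr}\,\phi(S-\mathrm{Id})\le\mathrm{tr}\,\psi(U^TCU)\le\mathrm{tr}\big(U^T\psi(C)U\big).$$

The first inequality holds because $\phi$ is increasing. The second is Jensen's inequality, applied to each eigenvector of $U^TCU$.

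Averaging over $J$ gives the bound $\sum_j(\lambda_j+\phi(\lambda_j))\pi_j$. Now apply Lemma 1, using $\phi(\lambda_j)\pi_j\le\gamma$ for $j\le k$ and $\pi_j\le1$ for $j>k$. ∎

**Proof of Lemma 4.** Work in an eigenbasis of $C$. For $0<\delta\le1$, put

$$H=(1-\delta)\,\mathrm{diag}\big(\min\{1,\theta/\lambda_j\}\big),\qquad F_W(\xi)=\mathrm{dist}^2(\xi,W)-\xi^TH\xi.$$

Let $\Pi$ project onto $W$, and let $Q=\mathrm{Id}+C^{1/2}(\mathrm{Id}-\Pi-H)C^{1/2}/\theta$. Then $Q\succeq\mathrm{Id}-CH/\theta\succeq\delta\,\mathrm{Id}$. Moreover, $Q$ is obtained by subtracting a positive semidefinite matrix of rank at most $k$ from the diagonal matrix with nonincreasing entries

$$G_j=(1-\delta)\max\{1,\lambda_j/\theta\}+\delta(1+\lambda_j/\theta).$$

By Weyl's inequality, the $j$-th largest eigenvalue of $Q$ is at least $G_{j+k}$ for $j\le r-k$. Hence

$$\mathbb E\,e^{-F_W(\xi)/2\theta}=(\det Q)^{-1/2}\le\Big(\delta^k\prod_{j>k}G_j\Big)^{-1/2}. \tag{8}$$

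Taking $\delta=1$ and using $\log(1+u)\ge2u/(2+u)$ gives (4).

The Donsker–Varadhan inequality states that $\mathbb E_\nu Z\le KL[\nu\|\nu']+\log\mathbb E_{\nu'}e^Z$. Apply it with $Z=-F_{\hat W}(\xi)/2\theta$, where $\nu$ is the joint law of $(\hat W,\xi)$ and $\nu'$ is the product of its marginals. With (8), this gives

$$\mathbb E\,\mathrm{dist}^2(\xi,\hat W)\ge\mathrm{tr}(CH)+\theta\sum_{j>k}\log G_j-\theta k\log(1/\delta)-2\theta L.$$

The case $\delta=1$ gives (5). For (6), concavity gives $\log G_j\ge(1-\delta)\log\max\{1,\lambda_j/\theta\}$, and direct minimization gives

$$w_\theta(x)=\min\{x,\theta\}+\theta\log\max\{1,x/\theta\}.$$

When $\delta=1$, the form $F_W$ is positive semidefinite. Shifting the mean of $\xi$ then only decreases the left side of (8), by Anderson's inequality. So (4) and (5) persist. ∎

**Proof of Theorem 2.** We may assume $m<r$, since otherwise $\mathrm{KL}_{\rm DPP}(m)=0$.

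(i) As $\xi$ is a function of $y$, Lemma 4 applies to $W_{\hat I}$. Combine Lemma 2, (5) with $2\theta=\gamma$, and (7):

$$2\,\mathbb E\,\mathrm{KL}(\hat I,y)\ge\Phi+(m-k-L)\gamma.$$

Comparing with Lemma 3 proves (1), because $\Phi\ge0$.

(ii) By (4), (7) and Markov's inequality, each $I$ has $\mathrm{dist}^2(\xi,W_I)<(m-k-L-t)\gamma$ with probability at most $e^{-L-t}$. Take a union bound and conclude as in (i).

(iii) Write $f^*=B^Tz$, so that $\|z\|^2=f^{*T}K^+f^*$, and put $R=\max\{1,\|z\|^2\}$. Then

$$\mathbb E\,\xi\xi^T=A^{-1/2}(Czz^TC+C)A^{-1/2}\preceq RC.$$

By (3), the bound of Lemma 3 grows by at most the factor $R$.

The covariance of $\xi$ now has eigenvalues $\lambda_j/(1+\lambda_j)$. For all $x\ge0$,

$$\phi(x)+h_{\gamma/4}\Big(\frac x{1+x}\Big)\ge\frac{\phi(x)+h_\gamma(x)}4 .$$

For $x\le3$ this follows from $x/(1+x)\ge x/4$. For $x>3$ it follows from $\phi(x)\ge x/2\ge h_\gamma(x)/2$. Now (5) with $2\theta=\gamma/4$ gives $2\,\mathbb E\,\mathrm{KL}(\hat I,y)\ge\frac14\big(\Phi+(m-k-L)\gamma\big)$. ∎

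**Proof of Theorem 3(i).** Again assume $k\le m<r$. For $s>0$, let $c(s)=\min_{v\ge0}(e^{-v}+\sqrt{sv})^2$. By Cauchy–Schwarz,

$$(xe^{-2v}+s\gamma v)\Big(\frac1x+\frac1\gamma\Big)\ge(e^{-v}+\sqrt{sv})^2.$$

Thus $w_{s\gamma/2}\ge c(s)h_\gamma$. Lemma 2, (6) and (7) give

$$2\,\mathbb E\,\mathrm{KL}(\hat I,y)\ge\Phi+\gamma\Big[(1-\delta)c(s)(m-k)-sL-\frac{sk}2\log\frac1\delta\Big].$$

The bracket does not depend on $K$. Divided by $m+k+1$, it tends to $(1-\delta)c(s)-s/a$. Since $\delta$ is arbitrary and $\rho(a)>1$, Lemma 3 reduces the claim to finding $s$ with $c(s)-s/a=1/\rho(a)$.

If $a\ge a_0$, take $s=\kappa$. The definition of $\kappa$ gives $c(\kappa)=1$, as required.

If $a<a_0$, put $u=1/a-1/2>v_0$ and $s=4ue^{-2u}$. The derivative of $e^{-v}+\sqrt{sv}$ has the sign of $s-4ve^{-2v}$. As $ve^{-2v}$ is unimodal with peak at $1/2<u$, the only local minima are at $0$ and $u$. Their values are $1$ and $(1+2u)e^{-u}<1$. Therefore

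$$c(s)-\frac sa=(1+2u)^2e^{-2u}-2u(1+2u)e^{-2u}=\frac2a\,e^{1-2/a}.$$ ∎

The lower bounds need two more lemmas.

**Lemma 5.** Fix $K$ and consider the kernel $\eta K$ as $\eta\to0$. Let $g=(\eta C)^{-1/2}\xi$, a standard Gaussian vector determined by $y$. If $\hat I$ is a fixed function of $g$, then

$$\frac2\eta\,\mathbb E\,\mathrm{KL}(\hat I,y)\to\mathrm{err}(\hat I):=\mathbb E\,\|(\mathrm{Id}-P_{\hat I})C^{1/2}g\|^2.$$

For a fixed set $J$, the limit is $\mathrm{err}(J)=\mathrm{tr}\big((\mathrm{Id}-P_J)C\big)$.

**Proof.** The bracket in (3) is $\mathcal O(\eta^2)$. For each of the finitely many $I$, the projector onto $(\mathrm{Id}+\eta C)^{1/2}V_I$ tends to $P_I$. ∎

The DPP does not depend on $\eta$. It therefore suffices to prove the lower bounds for $\mathrm{err}$, and then take $\eta$ small enough for each instance.

The next lemma uses the greedy encoder for sparse regression codes (Jeong and Kim (2009); Venkataramanan et al. (2014)). We prove it in the range of parameters needed here.

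**Lemma 6.** Let $q\ge1$, $M\to\infty$ and $q\log M/D\to v\in(0,\infty)$. There are unit vectors $u_{ij}\in\mathbb R^D$, for $i\le q$ and $j\le M$, such that for $g\sim N(0,\mathrm{Id})$,

$$\mathbb E\min_{j_1,\dots,j_q}\mathrm{dist}^2\big(g,\mathrm{span}\{u_{1j_1},\dots,u_{qj_q}\}\big)\le(e^{-2v}+o(1))D.$$

**Proof.** Draw the vectors independently and uniformly from the sphere, and start with residual $g$. At step $i$, subtract the projection of the residual onto the best of $u_{i1},\dots,u_{iM}$. By rotation invariance, this multiplies its squared norm by the minimum of $M$ independent $\mathrm{Beta}(\frac{D-1}2,\frac12)$ variables, independently of the past.

For such a variable $Z$, the density of $-(D-1)\log Z$ is proportional to $e^{-t/2}(1-e^{-t/(D-1)})^{-1/2}$. Its ratio to the $\chi_1^2$ density is increasing, so it stochastically dominates $\chi_1^2$. The expected final squared norm is thus at most

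$$D\;\mathbb E\exp\Big(-\frac1{D-1}\sum_{i\le q}X_i\Big),$$

where the $X_i$ are independent maxima of $M$ independent $\chi_1^2$ variables.

For fixed $\delta>0$, we have $\Pr(X_i<2(1-\delta)\log M)\to0$. By Markov's inequality, the fraction of such indices $i$ tends to zero in probability. The expectation above therefore has limit superior at most $e^{-2(1-\delta)v}$. Let $\delta\to0$ and fix vectors that do at least as well as the average. ∎

**Proof of Theorems 3(ii) and 4(i).** The upper bounds follow from Theorem 3(i). For the lower bounds, note that $L\sim k\log(n/k)=o(n)$. For parameters $v,\sigma>0$ and $T\ge0$, set

$$q=k,\qquad M=\lfloor n/3k\rfloor,\qquad D=\lceil L/v\rceil,\qquad N=n-kM-D.$$

Eventually $N\ge n/2$. Take the following $n$ feature vectors:

- the $kM$ vectors $\alpha u_{ij}$ from Lemma 6, with $\alpha>0$ small;
- the $D$ columns of $\big(\sigma\,\mathrm{Id}-\alpha^2\sum u_{ij}u_{ij}^T\big)^{1/2}$;
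- $N$ vectors of squared norm $T/N$, orthogonal to each other and to $\mathbb R^D$.

Then $C=\sigma\,\mathrm{Id}_D\oplus(T/N)\,\mathrm{Id}_N$, with the second block absent if $T=0$. Lemma 6 gives a rule with $k$ points and

$$\mathrm{err}(\hat I)\le T+\sigma D(e^{-2v}+o(1)). \tag{9}$$

*Case $a\le a_0$.* Take $T=0$, $\sigma=1$ and $v=1/a-1/2$. Every $J$ with $|J|\le m$ has $\mathrm{err}(J)\ge D-m=(a/2+o(1))D$. The ratio to (9) is at least $\frac a2e^{2v}-o(1)=\rho(a)-o(1)$. This proves both theorems in this case.

*Case $a>a_0$.* Take $v=v_0$, $\sigma=2v_0$ and $T=(a-a_0)L$. Using $e^{v_0}=1+2v_0$,

$$\frac{\sigma D}{1+\sigma}\sim a_0L,\qquad\sigma De^{-2v_0}\sim(a_0-\kappa)L. \tag{10}$$

So (9) gives $\mathrm{err}(\hat I)\le(a-\kappa+o(1))L$. Since $T/N\to0$, for fixed $0<t<1$,

$$\frac1L\sum_j\frac{\lambda_j}{\lambda_j+t}\to a_0\,\frac{\sigma+1}{\sigma+t}+\frac{a-a_0}t>a.$$

By Lemma 1, $\gamma>t$ eventually. Hence the DPP has $\mathbb E\,\mathrm{err}(J)=(m+1)\gamma\ge(a-o(1))L$, and the ratio is at least $a/(a-\kappa)-o(1)$. ∎

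**Proof of Theorem 4(ii).** As in lower bounds for column selection (Guruswami and Sinop (2012)), we add a perturbation in extra dimensions to every feature vector. Here the perturbations cancel within groups of $k$ points. The label-aware rule needs only one complete group, and a blind method can afford too few.

Put $M=\lfloor e^L\rfloor$, $D=\lceil L/v_0\rceil$ and $\sigma=2v_0$. Take the $M$ vectors of Lemma 6 with $q=1$ and complete each to an orthonormal basis. This gives $N=MD$ unit vectors $u_j$ with $\sum_ju_ju_j^T=M\,\mathrm{Id}_D$.

For each $j$, let $z_{j1},\dots,z_{jk}$ be the unit vertices of a centered regular simplex in a separate orthogonal copy of $\mathbb R^{k-1}$. Group $j$ consists of

$$b_{ji}=\alpha u_j+\beta z_{ji}\quad(i\le k),\qquad \alpha^2=\frac{\sigma}{kM},\quad\beta^2=\frac m{kN}.$$

Since $\sum_iz_{ji}=0$, we have $C=\sigma\,\mathrm{Id}_D\oplus C'$, where $\mathrm{tr}\,C'=m$ and $\|C'\|=m/(N(k-1))\to0$.

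The span of group $j$ contains $u_j$. Choosing the best of the $M$ original groups is a $(k,L)$-rule. By Lemma 6 and (10),

$$\mathrm{err}(\hat I)\le(a+a_0-\kappa+o(1))L. \tag{11}$$

Now fix $J$ with $|J|\le m$, containing $p_j$ points of group $j$. Call the group heavy if $p_j>\sqrt k$, and light otherwise. Let $\mathcal U\subseteq\mathbb R^D$ be the orthogonal complement of the $u_j$ of the heavy groups. Its dimension $D'$ is at least $D-m/\sqrt k=(1-o(1))D$.

For a light group, let $s_j$ be the sum of its selected $z_{ji}$, and put $c_j=(k-p_j)/(k-1)\ge1-k^{-1/2}$. Then $\langle s_j,z_{ji}\rangle=c_j$ for each selected $i$, and $\|s_j\|^2=p_jc_j$. Define a linear map on $\mathcal U$ by

$$\Gamma x=-\frac\alpha\beta\sum_{j\text{ light}}\frac{\langle u_j,x\rangle}{c_j}\,s_j.$$

For every $x\in\mathcal U$, the vector $x+\Gamma x$ is orthogonal to all selected points. Also

$$\mathrm{tr}(\Gamma^T\Gamma)\le\frac{\alpha^2}{\beta^2}\sum_{j\text{ light}}\frac{p_j}{c_j}\le\frac{\sigma D}{1-k^{-1/2}}.$$

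Thus $\mathrm{Id}-P_J$ dominates the projector onto $\{x+\Gamma x:x\in\mathcal U\}$. The $\mathbb R^D$ block of that projector has trace

$$\mathrm{tr}\,(\mathrm{Id}+\Gamma^T\Gamma)^{-1}\ge\frac{D'^2}{D'+\mathrm{tr}(\Gamma^T\Gamma)}\ge(1-o(1))\frac D{1+\sigma}.$$

The block $C'$ contributes at least $m-m\|C'\|$ to $\mathrm{err}(J)$. By (10), uniformly in $J$,

$$\mathrm{err}(J)\ge(a+a_0-o(1))L.$$

Dividing by (11) gives the ratio $\rho(a+a_0)-o(1)$. ∎
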